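# Sharp Recovery Thresholds and Optimal Dictionaries for Low-Rank Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank representation (LRR) removes gross errors from data on a union of subspaces by expressing the samples through a dictionary, usually the corrupted data matrix itself. We determine what the dictionary can achieve in a random model with many more samples than dimensions, where the rank is a fraction $\delta$ of the dimension and a fraction $\rho$ of the entries is corrupted. We prove a sharp threshold for exact recovery, for every penalty level and any fixed number of Gaussian clusters. For balanced clusters and the best penalty it reads $\psi(\rho)<(1-\delta)^2/(1-\delta+\kappa\delta)$, where $\psi$ is the phase transition curve of $\ell_1$ minimization and $\kappa<1$ measures the corruption against the signal. Robust PCA corresponds to $\kappa=1$, so the corrupted dictionary strictly enlarges the recovery region. We also find the limit over all dictionaries. If $\psi(\rho)>1-\delta$, every dictionary fails, as do the usual non-convex spectral penalties. If $\psi(\rho)<1-\delta$, the convex program succeeds with a dictionary obtained by subtracting a multiple of the identity from the Gram matrix of the data.

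## 1 Introduction

Subspace clustering asks for a partition of samples that lie on several unknown subspaces. For clean samples from independent subspaces, the partition can be read from the row space of the data (Costeira and Kanade, 1998). The main difficulty is therefore to correct errors. Given $Z=L+E_0\in\mathbb R^{p\times n}$, where $L$ has rank $d$ and $E_0$ is sparse, low-rank representation (Liu et al., 2013) solves

$$\min_{X,E}\ \|X\|_*+\lambda\|E\|_1\quad\text{s.t.}\quad Z=YX+E. \tag{1}$$

We say that (1) *succeeds* if its solution is unique and has $E=E_0$. It *fails* if no solution has $E=E_0$.

The dictionary $Y$ is what distinguishes LRR from robust PCA. The choice $Y=I$ gives principal component pursuit (PCP), while the standard choice for clustering is $Y=Z$. Shen, Li and Xu (2015) studied the regime $d<p\ll n$. They rewrote a penalized form of (1) in terms of an explicit basis and derived an online algorithm, OLRSC. In their simulations, LRR with $Y=Z$ was less accurate than both PCP and OLRSC, and a better dictionary closed the gap. They left the explanation of OLRSC's advantage open. Their observations raise three questions.

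- $(Q1)$ Exactly when does (1) succeed with $Y=Z$? Does the corrupted dictionary help or hurt?
- $(Q2)$ How much can the best dictionary achieve, and can it be computed from $Z$?
- $(Q3)$ Can an explicit basis, or another non-convex model of low rank, do better than the convex program?

### 1.1 Contribution

We answer these questions in a random model with $d/p\to\delta$ and $n\ge p^{1+c}$. Let $G$ be standard normal and put

$$\psi(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|G|-t)_+^2\big\}.$$

For balanced clusters and optimally chosen $\lambda$, the thresholds are as follows. Each comes with a matching failure result.

| Method | Condition for exact recovery |
|---|---|
| $Y=I$ (baseline) | $\psi(\rho)<(1-\delta)^2$ |
| $Y=Z$ | $\psi(\rho)<(1-\delta)^2/(1-\delta+\kappa\delta)$, with $\kappa\in[0,1)$ |
| $YY^\top=ZZ^\top-sI$, best scalar $s$ | $\psi(\rho)<1-\delta$ |
| Best $Y$, chosen with knowledge of $L$ and $E_0$ | $\psi(\rho)<1-\delta$ |
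| Rank-$d$ $\ell_1$ fit (local optimality of $L$) | $\psi(\rho)<1-\delta$ |

The last three rows do not require balance. Their common threshold is that of $\ell_1$ decoding of a single sample when the column space of $L$ is known. Thus a convex program that sees only the corrupted data matches this oracle. Theorem 1 gives the full phase diagram, including its dependence on $\lambda$ and on the sizes and covariances of the clusters.

### 1.2 Related Work

For $Y=Z$, Liu, Xu and Yan (2012) proved exact recovery of the row space when whole columns are corrupted. For entrywise errors, Liu et al. (2013) gave an approximate guarantee. Liu and Li (2014) proved exact recovery for a low-rank dictionary whose range already contains that of $L$, and proposed a heuristic for finding one. These are sufficient conditions, so they cannot order the methods. We know of no earlier sharp threshold for (1) with a data-dependent dictionary.

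Exact recovery by PCP is due to Chandrasekaran et al. (2011) and Candès et al. (2011). McCoy and Tropp (2014) and Amelunxen et al. (2014) found sharp thresholds for demixing when one component is rotated by a random orthogonal map of $\mathbb R^{pn}$. Their theory suggests our baseline row, but it covers neither unrotated errors nor a regularizer that depends on the errors. The curve $\psi$ is the weak threshold of Donoho (2006), which also governs decoding by linear programming (Candès and Tao, 2005).

Weighting the nuclear norm is an established idea (Fazel, Hindi and Boyd, 2003; Eftekhari, Yang and Wakin, 2018). For the non-convex $\ell_1$ fit, Gong, Lai and Ma (2026) proved local optimality of $L$ for ranks up to about $\sqrt p$ and corruption rates of order $1/\log n$. They allow any incoherent $L$ and arbitrary signs. Theorem 3 gives the exact threshold at linear rank in our more specific model.

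Our proofs use inexact dual certificates (Gross, 2011), the comparison inequality of Gordon (1988), and leave-one-out expansions in the style of El Karoui et al. (2013). The subtraction of linear terms in Appendix A.6 is borrowed from orthogonal message passing (Ma and Ping, 2017).

### 1.3 Overview

Section 2 reformulates the program and defines the threshold. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. Complete proofs are in the appendix.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $M_{\mathcal I}$ is the restriction of $M$ to an index set. The matrix $\operatorname{polar}(M)$ is obtained by setting the nonzero singular values of $M$ to one. A *Bernoulli set* contains each index independently with a fixed probability, called its density.

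Constants $c,c',C>0$ do not depend on $p$ and may change between lines. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-m})$ for every $m$.

We write $x\prec a_p$, or $x=O_\prec(a_p)$, if $(\mathbb E\|x\|^m)^{1/m}=O(p^\eta a_p)$ for all $m\ge1$ and $\eta>0$. This relation is preserved by sums, products, conditional expectations and maxima of polynomially many terms. It implies $\|x\|\le p^\eta a_p$ w.o.p. for every $\eta>0$.

## 2 Problem Formulation

### 2.1 Shifted Dictionaries

If $W$ has its columns in the range of $Y$, the unique minimizer of $\|X\|_*$ subject to $YX=W$ is $Y^+W$ (Liu et al., 2013, Theorem 4.1). For $Y$ of full row rank, its nuclear norm is $\|(YY^\top)^{-1/2}W\|_*$. Hence the dictionary matters only through $YY^\top$.

Shen, Li and Xu tie a basis $D$ to the dictionary by a quadratic penalty with weight $\lambda_3$. Ridge regression gives

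$$\min_A\ \tfrac12\|A\|_F^2+\tfrac{\lambda_3}2\|D-YA^\top\|_F^2=\tfrac12\operatorname{Tr}\big(D^\top(YY^\top+I/\lambda_3)^{-1}D\big).$$

Their relaxation therefore shifts the Gram matrix upward. We allow shifts of both signs. With $\sigma^2$ the variance of an entry of $E_0$, consider dictionaries satisfying

$$YY^\top=ZZ^\top+(\theta-1)n\sigma^2I,\qquad \theta>0. \tag{2}$$

The right side is positive definite w.o.p. by Proposition 2 below. With $\lambda=1/(\tau\sigma n\sqrt\theta)$, program (1) becomes

$$\min_W\ \|Z-W\|_1+\tau\sqrt n\,\|K^{-1/2}W\|_*,\qquad K=I+\frac1\theta\Big(\frac{ZZ^\top}{n\sigma^2}-I\Big). \tag{3}$$

The case $\theta=1$ is $Y=Z$. We also allow $\theta=\infty$, meaning $K=I$, which is PCP with $\lambda=1/(\tau\sqrt n)$.

### 2.2 Optimality Condition

Let $U$ be an orthonormal basis of the column space of $L$, and put $P_\perp=I-UU^\top$. Let $\Pi$ be the projector onto the row space of $L$. Define the space $T$ by $T^\perp=\{F:U^\top F=0,\ F\Pi=0\}$.

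Let $s_j$ be the sign vector of the $j$th column of $E_0$, and put

$$\mathcal B(s)=\{q\in[-1,1]^p:\ q_i=s_i\text{ whenever }s_i\ne0\}.$$

Thus $Q\in\partial\|E_0\|_1$ means that $q_j\in\mathcal B(s_j)$ for each column. Set $H=\sqrt n\,K^{-1/2}\operatorname{polar}(K^{-1/2}L)$. By the subdifferential formula for the nuclear norm, $L$ minimizes (3) if and only if

$$Q=\tau H+F\quad\text{for some }Q\in\partial\|E_0\|_1,\ F\in T^\perp\text{ with }\|K^{1/2}F\|\le\tau\sqrt n. \tag{4}$$

### 2.3 The Threshold Function

Let $s\in\{0,\pm1\}$ be symmetric, nonzero with probability $\rho$, and independent of $G$. For $M\in[\rho,1]$, let $J(M)$ be the maximum of $(\mathbb E\,qG)^2$ over random variables $q\in[-1,1]$ with $q=s$ on $\{s\ne0\}$ and $\mathbb Eq^2\le M$. Its graph is traced, for $t\in(0,\infty)$, by

$$M=\rho+(1-\rho)\,\mathbb E\min(G^2/t^2,1),\qquad J=\big((1-\rho)\,\mathbb P(|G|\le t)/t\big)^2. \tag{5}$$

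Define

$$\mathcal F=\{(\alpha,m)\in[0,\infty)^2:\ \rho\le\alpha+m\le1,\ J(\alpha+m)\ge\alpha+\delta m\},$$

$$\Phi(\alpha)=\min\{m:(\alpha,m)\in\mathcal F\},\qquad \alpha_*=\max_M\frac{J(M)-\delta M}{1-\delta},$$

with $\min\emptyset=\infty$. As Proposition 3 will show, if the component of $q\in\mathcal B(s_j)$ along $U$ is prescribed and has energy $\alpha p$, the least possible energy outside $U$ is about $\Phi(\alpha)p$.

**Proposition 1.**

1. *We have $\max_M J(M)/M=1-\psi(\rho)$. Hence $\alpha_*$ has the sign of $1-\delta-\psi(\rho)$. If $\alpha_*>0$, then $\delta<1-\rho$.*
2. *For $\alpha\ge0$, $\Phi(\alpha)$ is finite exactly when $\alpha\le\alpha_*$. On this range $\Phi$ is increasing and $\alpha+\Phi(\alpha)<1$. If $\alpha<\alpha_*$, then $J(\alpha+m)>\alpha+\delta m$ for all $m$ slightly larger than $\Phi(\alpha)$.*

## 3 Theoretical Analysis

The following assumptions hold throughout, for some fixed $c>0$.

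- $(A1)$ We have $p\to\infty$, $d/p\to\delta\in(0,1)$ and $p^{1+c}\le n\le p^{1/c}$.
- $(A2)$ The matrix $U$ is uniform among $p\times d$ matrices with orthonormal columns. There is a fixed number of groups, and group $r$ has $n_r$ samples, where $n_r/n\to\pi_r>0$. Given $U$, the columns of $L$ are independent, with law $N(0,UC_rU^\top)$ in group $r$. The matrices $C_r\ne0$ are deterministic, and $\Gamma=\sum_r(n_r/n)C_r$ satisfies $cI\preceq\Gamma\preceq p^{1/c}I$.
- $(A3)$ The entries of $E_0$ are i.i.d. and independent of $(U,L)$. Their law is fixed, symmetric and sub-Gaussian, with variance $\sigma^2$. They are nonzero with probability $\rho\in(0,1)$.

Group $r$ lies in the range of $UC_r$. These subspaces may have any dimensions and may intersect. We write $L=U\Gamma^{1/2}V$. The columns $v_j$ of $V$ are independent of $U$, have bounded covariances, and satisfy $\sum_j\mathbb Ev_jv_j^\top=nI$.

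The parameters are set as follows.

- $(P1)$ The numbers $\theta\in(0,\infty]$ and $\tau>0$ are fixed. With $N=(I+\Gamma/(\theta\sigma^2))^{-1/2}$, the following limits exist:

$$\kappa_r=\lim\frac1d\operatorname{Tr}(N^2\Gamma^{-1}C_r). \tag{6}$$

For $\theta=\infty$, $\kappa_r$ is the usual coherence of the samples in group $r$. It decreases as $\theta$ decreases.

We need four propositions. The first controls the dependence of the dictionary on the errors.

**Proposition 2.** *Let $K_0=I+U\Gamma U^\top/(\theta\sigma^2)$ and $\eta=C\sqrt{p/n}$. Then w.o.p.*

$$(1-\eta)K_0\preceq K\preceq(1+\eta)K_0,\qquad \|H-UNV\|_\infty\le p^{-c'}.$$

Condition (4) thus requires $U^\top q_j\approx\tau Nv_j$. The next result solves this problem for one sample. Write $\mathcal B_0(s)$ for the set of $q\in\mathcal B(s)$ with $|q_i|\le1-c_0$ whenever $s_i=0$.

**Proposition 3.** *Fix a unit vector $e\in\mathbb R^d$ and let $s=s_j$.*

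1. *For every $\eta>0$ there is $\eta'>0$ such that the following holds w.o.p. If $q\in\mathcal B(s)$ and $\operatorname{dist}(U^\top q,\mathbb Re)\le\eta'\sqrt p$, then $(\|U^\top q\|^2/p,\|P_\perp q\|^2/p)$ is within $\eta$ of $\mathcal F$. If $\mathcal F$ is empty, there is no such $q$.*
2. *If $0\le\alpha<\alpha_*$ and $m>\Phi(\alpha)$, there is $c_0>0$ such that the following holds w.o.p. Every $b$ with $\|b-\sqrt{\alpha p}\,e\|\le2c_0\sqrt p$ equals $U^\top q$ for some $q\in\mathcal B_0(s)$ with $\|q\|^2\le(\alpha+m)p$.*

The third result allows small entrywise errors in (4).

**Proposition 4.** *Let $\mathcal I\subset[p]\times[n]$ be a Bernoulli set of density greater than $\delta$, independent of $(U,V)$. Then w.h.p., for all $\Delta\in\mathbb R^{p\times n}$,*

$$\|\Delta\|_1\le\log p\,\big(\|\Delta_{\mathcal I}\|_1+\sqrt n\,\|\mathcal P_{T^\perp}\Delta\|_*\big).$$

The fourth is the main technical step. Proposition 3 controls only the total energy of $F$, whereas (4) constrains its spectral norm. We show that the energy can be spread evenly over all $p-d$ available directions.

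**Proposition 5.** *Let $\bar N$ be a deterministic $d\times d$ matrix of bounded norm. Suppose that $\mathbb E\|\bar Nv_j\|^2/p\to\alpha_r<\alpha_*$ in each group $r$, and that $\tau_0>0$ satisfies $\tau_0^2(1-\delta)>\sum_r\pi_r\Phi(\alpha_r)$. Then there are $c_0>0$ and a set $\mathcal I$ as in Proposition 4, disjoint from the support of $E_0$, such that w.h.p. some $Q\in\partial\|E_0\|_1$ and $F\in T^\perp$ satisfy*

$$\|Q_{\mathcal I}\|_\infty\le1-c_0,\qquad\|F\|\le\tau_0\sqrt n,\qquad\|Q-U\bar NV-F\|_\infty\le C/\log^2p.$$

Recovery is now decided by the sign of

$$\mathcal M(\tau)=\tau^2(1-\delta)-\sum_r\pi_r\,\Phi(\tau^2\delta\kappa_r)\in[-\infty,\infty).$$

**Theorem 1.** *Consider program (1) with the dictionary and penalty of Section 2.1.*

1. *If $\mathcal M(\tau)>0$ and $\tau^2\delta\kappa_r<\alpha_*$ for all $r$, then w.h.p. the program succeeds, with $X=Y^+L$. If the subspaces are independent, the $(i,j)$ entry of the projector onto the row space of $X$ is then nonzero exactly when samples $i$ and $j$ are in the same group.*
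2. *If $\mathcal M<0$ on a closed set $\mathcal T\subset[0,\infty)$, then w.h.p. the program fails for all positive $\tau\in\mathcal T$ simultaneously.*

*Proof.* (Sketch) Any $F$ in (4) has $\|F\|_F^2\le(1+o(1))\tau^2n(p-d)$. By Propositions 2 and 3, a sample in group $r$ contributes at least about $p\,\Phi(\tau^2\delta\kappa_r)$ to this sum, which gives failure. For success, Proposition 5 solves (4) up to an error that Proposition 4 absorbs. ∎

Since $\mathcal M(\tau)>0$ already forces $\tau^2\delta\kappa_r\le\alpha_*$, only boundary cases are left open. Since $\Phi$ is increasing, the success region grows as $\theta$ decreases. In particular, the region for $Y=Z$ contains that of PCP. The following corollary quantifies the gain and completes the answer to $(Q1)$.

**Corollary 1.** *Suppose that the groups are balanced, meaning $\kappa_r=\kappa$ for all $r$. Let $M_*$ maximize $J(M)/M$. If*

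$$\psi(\rho)<\frac{(1-\delta)^2}{1-\delta+\kappa\delta}, \tag{7}$$

*then w.h.p. the program succeeds with $\tau^2=M_*/(1-\delta+\kappa\delta)$. Under the reverse strict inequality, w.h.p. it fails for every $\lambda$.*

We turn to $(Q2)$ and $(Q3)$. Call a penalty $\varphi(WW^\top)$ *admissible* if $S\mapsto\varphi(USU^\top)$ is finite and locally Lipschitz on the positive definite $d\times d$ matrices. Examples are weighted nuclear norms, Schatten quasi-norms, log-determinant penalties and the rank.

**Theorem 2.**

1. *Suppose $\psi(\rho)>1-\delta$. Then w.h.p. there is no admissible penalty for which $L$ is a local minimizer of $\|Z-W\|_1+\varphi(WW^\top)$. In particular, (1) fails for every $Y$ and $\lambda$, even if they are chosen with knowledge of $L$ and $E_0$.*
2. *Suppose $\psi(\rho)<1-\delta$. Then w.h.p. the dictionary (2) succeeds with $\tau^2=1/(1-\delta)$, provided that*

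$$\limsup\frac{\theta\sigma^2}{\lambda_{\min}(\Gamma)}<\frac{(1-\delta)\,\alpha_*}{\delta}\min_r\pi_r. \tag{8}$$

By $(A2)$, condition (8) holds for every sufficiently small fixed $\theta$. If $\lambda_{\min}(\Gamma)\to\infty$, it holds for $Y=Z$ itself.

Finally, the expected loss of Shen, Li and Xu carries no penalty on the basis. Scaling the basis up and the coefficients down then removes the remaining ridge term. When the fit is enforced exactly, what is left is a rank-constrained $\ell_1$ problem.

**Theorem 3.** *If $\psi(\rho)<1-\delta$, then w.h.p. $L$ is a strict local minimizer of $\|Z-W\|_1$ over matrices of rank at most $d$. If $\psi(\rho)>1-\delta$, then w.h.p. it is not a local minimizer.*

## 4 Examples

### 4.1 Balanced Clusters

Take equally sized groups on orthogonal subspaces of equal dimension, with $\delta=1/2$ and $\Gamma=\sigma^2I$. Then $\kappa=\theta/(1+\theta)$. The critical values of $\psi(\rho)$ for PCP, for $Y=Z$ and for the best dictionary are $1/4$, $1/3$ and $1/2$. They correspond to corruption rates of about 7%, 10% and 19%.

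### 4.2 A Small Cluster

For PCP we have $\sum_r\pi_r\kappa_r=1$. Since $\Phi(\alpha)\ge\rho-\alpha$, it follows that $\mathcal M(\tau)<0$ whenever $\tau^2<\rho$. For independent subspaces of dimensions $d_r\sim\delta_rp$, we also have $\delta\kappa_r=\delta_r/\pi_r$. If some group has $\pi_r\le\rho\delta_r$, then $\mathcal M(\tau)=-\infty$ for $\tau^2\ge\rho$, so PCP fails for every $\lambda$.

By Theorem 2, the dictionary $Y=Z$ still succeeds on such data if $\psi(\rho)<1-\delta$ and the signal is strong enough.

### 4.3 The Model of Shen, Li and Xu

Their simulations use standard Gaussian bases and coefficients, with bounded corruptions. Write the concatenated basis as $A=U(A^\top A)^{1/2}$ and condition on $A^\top A$. In our asymptotic regime this gives $(A2)$ with $\lambda_{\min}(\Gamma)$ of order $p$. Hence $Y=Z$ with $\lambda=\sqrt{1-\delta}/(\sigma n)$ attains the limit over all dictionaries.

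The weakness of LRR in those simulations is therefore not an asymptotic limitation of the convex program. For balanced data with bounded $\Gamma$, however, there is a real gap. Between the curve (7) and the curve $\psi(\rho)=1-\delta$, LRR with $Y=Z$ fails for every $\lambda$, while $L$ is a strict local minimizer of the rank-constrained fit. A positive shift $1/\lambda_3$ can only widen this gap, and a negative shift closes it.

## 5 Conclusion

We have found the exact recovery threshold of self-expressive LRR and the limit over all dictionaries. A shifted Gram matrix of the corrupted data attains that limit, and no admissible non-convex penalty exceeds it. These results concern the optimization problems, and we have not analyzed the iterates of OLRSC. Our analysis also leaves out dense noise, corruptions of unequal variance, and the regime in which $n$ is proportional to $p$.

## Appendix A. Proofs

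By rescaling, we take $\sigma=1$.

### A.1 Technical Lemmas

**Lemma 1** (Gordon, 1988; in this form, Thrampoulidis, Oymak and Hassibi, 2015). *Let $A,\gamma,\gamma'$ have independent standard normal entries, and let $S_1,S_2$ be compact. For every $t$,*

$$\mathbb P\Big(\min_{x\in S_1}\max_{y\in S_2}y^\top Ax<t\Big)\le2\,\mathbb P\Big(\min_{x\in S_1}\max_{y\in S_2}\|x\|\langle\gamma,y\rangle+\|y\|\langle\gamma',x\rangle\le t\Big).$$

**Lemma 2** (Ledoux, 2001; Tropp, 2012; Vershynin, 2018).

1. *A locally Lipschitz function of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^m}\le C\sqrt m\,\|\nabla f\|_{L^m}$.*
2. *A function of $U$ that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2}$.*
3. *If $w_1,\dots,w_n\in\mathbb R^p$ are independent with sub-Gaussian norm at most $b$, and $n\ge p$, then $\|\frac1n\sum_j(w_jw_j^\top-\mathbb Ew_jw_j^\top)\|\le Cb^2\sqrt{p/n}$ except with probability $2e^{-p}$.*
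4. *For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ except with probability $2e^{-t^2/2}$.*
5. *Suppose that a sum of independent $m\times m$ positive semidefinite matrices, each of norm at most $b$, has mean $\succeq\mu I$. Then the sum is $\succeq\mu I/2$ except with probability $me^{-\mu/(8b)}$.*

### A.2 Proof of Proposition 1

The event $\{s\ne0\}$ contributes nothing to $\mathbb E\,qG$. On its complement, the maximizer of $qG-tq^2/2$ is $G/t$ clipped to $[-1,1]$. This gives (5) and $d\sqrt J/dM=t/2$. Hence $J'(M)=(1-\rho)\mathbb P(|G|\le t)$, which decreases strictly from $1-\rho$ to $0$ as $M$ increases. As $J(\rho)=0$, we get $J(M)<(1-\rho)M$.

Minimizing $\mathbb E(G-tq)^2$ first over $q$ and then over $t\ge0$ gives $\psi(\rho)$. The other order gives $1-\max_MJ(M)/M$. This proves part 1.

For $\alpha\ge0$ and $M=\alpha+m\in[\rho,1]$, membership in $\mathcal F$ means

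$$J(M)-\delta M\ge(1-\delta)\alpha.$$

Here $m>0$ is automatic, because $J(M)<M$. The left side is strictly concave, negative at $\rho$, and decreasing near $1$, and its slope is less than $1-\delta$. Since $\alpha+\Phi(\alpha)$ is the first point at which it reaches $(1-\delta)\alpha$, part 2 follows. ∎

### A.3 Proof of Proposition 2

Condition on $U$ and put $\Sigma=U\Gamma U^\top$. Apply Lemma 2.3 to the vectors $v_j$ and to the vectors $(I+\Sigma)^{-1/2}z_j$. It shows that w.o.p.

$$(1-\eta)\Sigma\preceq LL^\top/n\preceq(1+\eta)\Sigma,\qquad(1-\eta)K_0\preceq K\preceq(1+\eta)K_0.$$

The same holds when sample $j$ is omitted from $LL^\top$ and $ZZ^\top$. Call that event $\mathcal G_j$.

Let $A_t=\Sigma+t^2K_0$ and $\hat A_t=LL^\top/n+t^2K$. The identity $\operatorname{polar}(M)=\frac2\pi\int_0^\infty(MM^\top+t^2I)^{-1}M\,dt$ and a direct integration of $A_t^{-1}L$ give

$$H-UNV=\frac2\pi\int_0^\infty(\hat A_t^{-1}-A_t^{-1})L\,dt. \tag{9}$$

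Fix $i,j,t$, and let $\ell_j$ be the $j$th column of $L$. Put

$$w=A_t^{-1/2}e_i,\qquad\tilde\ell=A_t^{-1/2}\ell_j,\qquad B=\big(\tilde\ell,\ t\theta^{-1/2}A_t^{-1/2}z_j\big).$$

Then $\|w\|\le1/t$, and the columns of $B$ have bounded sub-Gaussian norm. Write

$$M=A_t^{-1/2}\hat A_tA_t^{-1/2}=M_j+BB^\top/n,$$

where $M_j$ is independent of $B$. The $(i,j)$ entry of the integrand in (9) equals

$$w^\top(M_j^{-1}-I)\tilde\ell-\tfrac1n\,(w^\top M_j^{-1}B)(B^\top M^{-1}\tilde\ell).$$

On $\mathcal G_j$ we have $\|M_j-I\|\le\eta$ and $M\succeq I/2$. So this entry, multiplied by $1_{\mathcal G_j}$, is $O_\prec((\eta+p/n)/t)$ uniformly in $t$. By Minkowski's inequality, its integral over $[p^{-C},p^C]$ is $O_\prec(\eta)$.

The nonzero singular values of $K^{-1/2}L$ lie between fixed powers of $p$ w.o.p. Hence the integrand is at most $p^{C'}\min(1,t^{-2})$, and the rest of the integral is negligible for large $C$. A union bound over $i,j$ finishes the proof. ∎

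### A.4 Proof of Proposition 3

We may take $e=e_1$ and write $U=(u,U')$. Let $\gamma_1,\gamma_2\in\mathbb R^p$, $\gamma_3\in\mathbb R^{d-1}$ and $A\in\mathbb R^{p\times(d-1)}$ be independent standard Gaussians. We may assume that $u=\gamma_1/\|\gamma_1\|$ and that $U'$ spans the range of $PA$, where $P=I-uu^\top$. Also $\|A\|\le3\sqrt p$ w.o.p.

The set

$$\mathcal C_p=\{(\langle\gamma_1,q\rangle/p,\ \langle\gamma_2,q\rangle/p,\ M):\ q\in\mathcal B(s),\ \|q\|^2/p\le M\le1\}$$

is a Minkowski average of $p$ i.i.d. convex sets. Its support function in each direction is an average of i.i.d. sub-Gaussian variables. By rotation invariance and the definition of $J$, their mean is the support function of

$$\mathcal C=\{(w_1,w_2,M):\ \rho\le M\le1,\ w_1^2+w_2^2\le J(M)\}.$$

Using a finite net of directions, we see that $\mathcal C_p$ is w.o.p. within any fixed Hausdorff distance of $\mathcal C$. By convexity, it contains any fixed interior point of $\mathcal C$ w.o.p. We apply Lemma 1 conditionally on $(\gamma_1,s)$.

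*Part 1.* For $q\in\mathcal B(s)$, put $w_1=\langle u,q\rangle/\sqrt p$, $w_2=\langle\gamma_2,q\rangle/p$ and $m=\|Pq\|^2/p$. Let $S$ be the set of $q$ for which $(w_1^2,m)$ is at distance at least $\eta/2$ from $\mathcal F$. Lemma 1 compares $\min_S\|A^\top Pq\|$ with

$$\min_{q\in S}\big(\|\gamma_3\|\|Pq\|+\langle\gamma_2,Pq\rangle\big)=p\min_{q\in S}\big(\sqrt{\delta m}+w_2+o(1)\big).$$

If $(w_1,w_2,w_1^2+m)\in\mathcal C$ and $|w_2|\ge\sqrt{\delta m}$, then $(w_1^2,m)\in\mathcal F$. By compactness, the displayed minimum is therefore at least $c'p$ w.o.p. Since $\|A^\top Pq\|\le\|A\|\|U'^\top q\|$, every $q\in S$ has $\|U'^\top q\|\ge c'\sqrt p/3$. Taking $\eta'$ small proves the claim.

*Part 2.* After decreasing $m$, Proposition 1 gives $M=\alpha+m\in(\rho,1)$ and $J(M)>\alpha+\delta m$. Choose $w_2>\sqrt{\delta m}$ with $\alpha+w_2^2<J(M)$. For small $\eta$ and $w_1=\sqrt\alpha\pm\eta$, the point $(w_1,w_2,M)$ is interior to $\mathcal C$, and $w_2>\sqrt{\delta(M-w_1^2)}$.

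Consider the two convex sets

$$\mathcal K_\pm=\{q\in\mathcal B(s):\ \langle\gamma_1,q\rangle=w_1p,\ \|q\|^2\le Mp\}.$$

Each contains w.o.p. a point with $\langle\gamma_2,q\rangle=w_2p$. This point satisfies $\langle\gamma_2,Pq\rangle-\|\gamma_3\|\|Pq\|\ge c'p$. By Lemma 1, w.o.p. $\max_{q\in\mathcal K_\pm}\langle PAy,q\rangle\ge c'p/2$ for all unit $y$. Hence $U'^\top\mathcal K_\pm$ contains the centered ball of radius $c'\sqrt p/6$.

The image under $U^\top$ of the convex hull of $\mathcal K_+\cup\mathcal K_-$ thus contains a ball of radius of order $\sqrt p$ around $\sqrt{\alpha p}\,e$. Finally, replace $q$ by $(1-c_0)q+c_0s$. This lies in $\mathcal B_0(s)$ and has no larger norm. The replacement shrinks the ball by the factor $1-c_0$ and moves its center by $O(c_0\sqrt p)$, so a small $c_0$ suffices. ∎

### A.5 Proof of Proposition 4

Write $\mathcal I$ as a union of independent Bernoulli sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of positive densities, the first greater than $\delta$. Put $\mathcal J=\mathcal I_1\cup\mathcal I_2$.

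**Step 1. Injectivity on $T$.** Consider one column $j$, and use the same letters for the index sets in that column. Represent $U$ as $A(A^\top A)^{-1/2}$ with $A$ Gaussian. By Lemma 2.4, w.o.p.

$$\|(Uy)_{\mathcal I_1}\|\ge c\|y\|\quad\text{for all }y. \tag{10}$$

By Markov's inequality, w.h.p. $U$ is such that (10) has conditional probability at least $1/2$. Fix such a $U$.

Let $P_j$ project onto the vectors that are orthogonal to $U$ and supported on $\mathcal J$. Then $\|P_jh\|=\min_y\|(h+Uy)_{\mathcal J}\|$. Given $h\perp U$, let $h'=h+Uy_0$, where $y_0$ minimizes the norm on $\mathcal I_1$. Under (10), the normal equations give $c\|y\|\le\|(h'+Uy)_{\mathcal J}\|$ for every $y$. Therefore

$$\|h'_{\mathcal I_2}\|\le(1+1/c)\|P_jh\|.$$

Since $\mathcal I_2$ is independent of $h'$ and $\|h'\|\ge\|h\|$, we obtain $\mathbb E[P_j\mid U]\succeq c'P_\perp$.

Apply Lemma 2.5 to $\sum_j1\{\|v_j\|^2\le Cp\}\,v_jv_j^\top\otimes P_j$ on $\mathbb R^d\otimes\operatorname{range}(P_\perp)$. It shows that w.h.p.

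$$\sum_j\|P_jBv_j\|^2\ge c'n\|B\|_F^2\quad\text{whenever }U^\top B=0.$$

Every $\Delta\in T$ has the form $UB'+BV$ with $U^\top B=0$. Its $j$th column has projection $P_jBv_j$ under $P_j$, so $\|BV\|_F\le C\|\Delta_{\mathcal J}\|_F$. Then (10), applied in every column, gives the same bound for $\|B'\|_F$. Thus $\mathcal P_T\mathcal P_{\mathcal J}\mathcal P_T\succeq c'$ on $T$.

**Step 2. A Gaussian width.** Condition on $(U,V,\mathcal J)$, and let $\mathcal D$ be the unit ball of the norm $\|\Delta_{\mathcal J}\|_1+\sqrt n\|\mathcal P_{T^\perp}\Delta\|_*$. For a standard Gaussian $p\times n$ matrix $G$, put

$$G'=\mathcal P_{\mathcal J}(\mathcal P_T\mathcal P_{\mathcal J}\mathcal P_T)^{-1}\mathcal P_TG.$$

Then $G'$ is supported on $\mathcal J$ and $G-G'\in T^\perp$. Both are Gaussian vectors in $\mathbb R^{pn}$ with covariance $\preceq CI$. Consequently,

$$\mathbb E\sup_{\Delta\in\mathcal D}\langle G,\Delta\rangle\le\mathbb E\|G'\|_\infty+\mathbb E\|G-G'\|/\sqrt n\le C\sqrt{\log p}.$$

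**Step 3. Conclusion.** Let $\varrho$ be the density of $\mathcal I_3$. Symmetrization, contraction and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\Delta\in\mathcal D}\big(\varrho\|\Delta\|_1-\|\Delta_{\mathcal I_3}\|_1\big)\le C\sqrt{\log p}.$$

The supremum is nonnegative, so w.h.p. it is at most $\frac\varrho2\log p$. The claim follows by homogeneity. ∎

### A.6 Proof of Proposition 5

**Step 1. Construction of one column.** Choose $m_r>\Phi(\alpha_r)$ with $\sum_r\pi_rm_r<\tau_0^2(1-\delta)$. Take $c_0$ small enough for Proposition 3.2 to hold in all groups.

Enlarge the probability space so that $\operatorname{sign}(E_0)_{ij}=\operatorname{sign}(\xi_{ij})1\{|\xi_{ij}|>t_\rho\}$, where the $\xi_{ij}$ are i.i.d. standard normal and independent of $(U,V)$. Since $\delta<1-\rho$, there is $t'<t_\rho$ for which $\mathcal I=\{|\xi_{ij}|\le t'\}$ has density greater than $\delta$.

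Put $\varepsilon=\log^{-3}p$, so that $1/\varepsilon\prec1$. Let $g_0$ be the clipping function at level $1-c_0$, convolved with a smooth even density supported on $[-\varepsilon,\varepsilon]$. Let $\vartheta$ be the odd function that is $0$ on $[0,t_\rho-\varepsilon]$, is $1$ on $[t_\rho,\infty)$, and is linear in between. Define

$$g(h,\xi)=\vartheta(\xi)+(1-|\vartheta(\xi)|)\,g_0(h)+\varepsilon h.$$

Then $g$ is jointly odd and $\varepsilon\le\partial_hg\le2$. Both $g-\varepsilon h$ and $\partial_hg$ are $O(1/\varepsilon)$-Lipschitz.

Fix a sample in group $r$ and drop its index until Step 7. With an independent $\zeta\sim N(0,I_d)$, put $b=\bar Nv+\varepsilon\zeta$. Define $y,h,q$ by

$$h=Uy,\qquad q=g(h,\xi),\qquad U^\top q=b, \tag{11}$$

where $g$ acts entrywise. The map $y\mapsto U^\top g(Uy,\xi)$ is the gradient of an $\varepsilon$-strongly convex function. So (11) has a unique solution, and any vector whose residual has norm $\eta$ is within $\eta/\varepsilon$ of it. By construction, $q-\varepsilon h$ belongs to $\mathcal B(s)$ and is bounded by $1-c_0$ on $\mathcal I$.

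**Step 2. Regularity.** Write $(v,\zeta,\xi)$ as a bounded linear image of a standard Gaussian vector $\omega$. Let $\mathbb E_\omega$ denote expectation with $U$ fixed.

The vectors $b,y,q$ are odd functions of $\omega$ with Lipschitz constants $\prec1$. By Lemma 2.1, they are centered and have sub-Gaussian norm $\prec1$, uniformly in $U$. In particular, $\|Mb\|+\|My\|\prec\|M\|_F$ and $\|M'q\|\prec\|M'\|_F$ for fixed matrices $M,M'$.

If $U$ is replaced by $U'$, the residual of $y$ is at most $\|(U'-U)^\top q\|+2\|(U'-U)y\|$. Hence

$$y,\ h,\ q\text{ and }Ub\text{ change by }O_\prec(\|U-U'\|_F). \tag{12}$$

Let $\Lambda=\operatorname{diag}(\partial_hg(h_i,\xi_i))$ and $G=(U^\top\Lambda U)^{-1}$. Consider the quantities

$$\|b\|^2/p,\qquad\langle b,y\rangle/p,\qquad\|y\|^2/p,\qquad\operatorname{Tr}G/p. \tag{13}$$

Their gradients in $\omega$ are $O_\prec(p^{-1/2})$. For the last one, note that a perturbation $M$ of $U^\top\Lambda U$ changes $\operatorname{Tr}G$ by at most $\varepsilon^{-2}\sqrt p\,\|M\|_F$. By (12), their conditional means are Lipschitz in $U$ with constant $\prec1$. Lemmas 2.1 and 2.2 show that each quantity in (13) is within $O_\prec(p^{-1/2})$ of its mean.

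Steps 2–4 apply equally with $p-1$ or $p-2$ rows in place of $p$.

**Step 3. Removing one coordinate.** Let $a^\top$ be the first row of $U$. The remaining rows form the matrix $O(I-aa^\top)^{1/2}$, where $O$ is a uniform $(p-1)\times d$ orthonormal matrix independent of $a$. We may write $a=\gamma/\|\tilde\gamma\|$, where $\gamma$ consists of the first $d$ coordinates of $\tilde\gamma\sim N(0,I_p)$. Thus, for $M$ independent of $a$ with $\|M\|\prec1$,

$$a^\top Ma=\operatorname{Tr}M/p+O_\prec(p^{-1/2}). \tag{14}$$

Put $\beta=(1-\|a\|^2)^{-1/2}$ and $\beta'=\beta^2/(1+\beta)$, so that $(I-aa^\top)^{-1/2}=I+\beta'aa^\top$. These numbers are within $O_\prec(p^{-1/2})$ of their values $\bar\beta,\bar\beta'$ at $\|a\|^2=d/p$.

A minus subscript denotes deletion of the first coordinate. With $y'=(I-aa^\top)^{1/2}y$, system (11) gives

$$h_1=\beta\langle a,y'\rangle,\qquad q_-=g(Oy',\xi_-),\qquad O^\top q_-=b+ta,$$

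where $t=\beta'\langle a,b\rangle-\beta q_1\prec1$.

Let $y^\circ,q^\circ,\Lambda^\circ,G^\circ$ belong to system (11) with data $(O,b,\xi_-)$. They are independent of $(\tilde\gamma,\xi_1)$. Put $R=\Lambda^\circ OG^\circ=\partial q^\circ/\partial b$.

Every coordinate of $OG^\circ a$ is $O_\prec(p^{-1/2})$. By Taylor's theorem, the residual of $y^\circ+tG^\circ a$ in the equation for $y'$ is at most $C\varepsilon^{-1}t^2\|OG^\circ a\|_4^2\prec p^{-1/2}$. Therefore

$$y'=y^\circ+tG^\circ a+O_\prec(p^{-1/2}),\qquad q_-=q^\circ+tRa+O_\prec(p^{-1/2}). \tag{15}$$

Set $\chi=\mathbb E\operatorname{Tr}G^\circ/p\in[0,1/\varepsilon]$ and

$$x=(x_1,x_2)=(\langle\gamma,b\rangle,\langle\gamma,y^\circ\rangle)/\sqrt p.$$

Define $\hat h=\hat h(x,\xi_1)$ and $\hat q=g(\hat h,\xi_1)$ by the scalar equation

$$\hat h+\bar\beta^2\chi\,g(\hat h,\xi_1)=\bar\beta\bar\beta'\chi\,x_1+\bar\beta x_2. \tag{16}$$

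By (13)–(15), $h_1$ satisfies this equation up to $O_\prec(p^{-1/2})$. The left side has slope at least one, so

$$h_1=\hat h+O_\prec(p^{-1/2}),\qquad q_1=\hat q+O_\prec(p^{-1/2}). \tag{17}$$

The functions $\hat h$ and $\hat q$ are jointly odd, and their first two derivatives in $x$ are uniformly $\prec1$. Given $(O,\omega)$, the vector $x$ is centered Gaussian. By (13), its covariance is $\Xi+O_\prec(p^{-1/2})$, where $\Xi=\mathbb Exx^\top$.

**Step 4. Decorrelation.** Let $\mathbb E_\Xi$ denote expectation over $x\sim N(0,\Xi)$ and $\xi_1$. Define the deterministic numbers

$$\nu_2=\frac{\mathbb E_\Xi\,\partial_2\hat q}{\mathbb E_\Xi\,\partial_2\hat h},\qquad\nu_1=\mathbb E_\Xi\,\partial_1(\hat q-\nu_2\hat h).$$

Since $\partial_2\hat h>0$ and $\partial_2\hat q=\partial_hg\cdot\partial_2\hat h$, we have $\nu_2\in[\varepsilon,2]$ and $\nu_1\prec1$. Put

$$f=q-\nu_2h-\nu_1Ub,\qquad\hat f=\hat q-\nu_2\hat h-\nu_1x_1,\qquad\bar f(x)=\mathbb E_{\xi_1}\hat f.$$

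Then $P_\perp f=P_\perp q$ and $f_1=\hat f+O_\prec(p^{-1/2})$. The function $\bar f$ is odd, and $\mathbb E_\Xi\nabla\bar f=0$.

Let $P_O=I-OO^\top$. We claim that for each $\phi\in\{v,\ b,\ P_Oq^\circ\}$,

$$\mathbb E\|\mathbb E_\omega[f_1\phi]\|^2\prec p^{-1/4}. \tag{18}$$

Since $\|\mathbb E_\omega\phi\phi^\top\|\prec1$, replacing $f_1$ by $\hat f$ changes $\mathbb E_\omega[f_1\phi]$ by $O_\prec(p^{-1/2})$. As $\phi$ does not depend on $\xi_1$, we may then replace $\hat f$ by $\bar f$. Let $\tilde x,\tilde\phi$ be computed from an independent copy of $\omega$, with the same $(O,\gamma)$. Then

$$\mathbb E\|\mathbb E_\omega[\bar f(x)\phi]\|^2=\mathbb E\big[\langle\phi,\tilde\phi\rangle\ \mathbb E_\gamma\bar f(x)\bar f(\tilde x)\big].$$

By Step 2, $\langle\phi,\tilde\phi\rangle\prec\sqrt p$, and the cross-covariance $\Xi'=\mathbb E_\gamma x\tilde x^\top$ is $O_\prec(p^{-1/2})$. Since $\bar f$ is odd, Gaussian interpolation gives

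$$\mathbb E_\gamma\bar f(x)\bar f(\tilde x)=\int_0^1\mathbb E_u\big[\nabla\bar f(x)^\top\,\Xi'\,\nabla\bar f(\tilde x)\big]\,du,$$

where under $\mathbb E_u$ the pair has the same marginals and cross-covariance $u\Xi'$.

Two centered Gaussian vectors in $\mathbb R^4$ whose covariances differ by $\eta$ can be coupled at $L^2$ distance $C\sqrt\eta$. So this pair can be coupled to two independent $N(0,\Xi)$ vectors at distance $O_\prec(p^{-1/4})$. For the independent pair the integrand vanishes. The integral is therefore $O_\prec(p^{-3/4})$, which proves (18).

The coordinates of $f$ are exchangeable. Summing (18) over them and projecting gives

$$\mathbb E\|P_\perp\mathbb E_\omega[qv^\top]\|_F^2+\mathbb E\|P_\perp\mathbb E_\omega[qb^\top]\|_F^2\prec p^{3/4}. \tag{19}$$

Gaussian integration by parts gives $\mathbb E_\omega[q^\circ b^\top]=(\mathbb E_\omega R)\operatorname{Cov}(b)$, and $\operatorname{Cov}(b)\succeq\varepsilon^2I$. So (19), applied with $p-1$ rows, yields

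$$\mathbb E\|P_O\,\mathbb E_\omega R\|_F^2\prec p^{3/4}. \tag{20}$$

**Step 5. Isotropy.** The range of $P_\perp$ is the orthogonal sum of the line through $P_\perp e_1$ and $\{0\}\times\operatorname{range}(P_O)$. Hence

$$\mathbb E_\omega[f_1P_\perp q]=\beta^2\,\mathbb E_\omega[f_1(P_\perp q)_1]\,P_\perp e_1+\big(0,\ \mathbb E_\omega[f_1P_Oq_-]\big). \tag{21}$$

By (12) and Lemma 2.2, the coefficient of $P_\perp e_1$ equals $\mu+O_\prec(p^{-1/2})$ for a deterministic $\mu\prec1$.

In the last term, insert (15). The contribution of $q^\circ$ is bounded by (18). Up to $O_\prec(p^{-1/2})$, the rest is $\mathbb E_\omega[\Psi(x)P_ORa]$, where

$$\Psi(x)=\mathbb E_{\xi_1}\big[\hat f\cdot(\bar\beta'x_1-\bar\beta\hat q)\big].$$

Write $\Psi=\mathbb E_\Xi\Psi+\Psi_0$. The constant part contributes mean square $\prec p^{-1/4}$, by (20) and $\mathbb Eaa^\top=I/p$. With two copies of $\omega$ as before, the other part has mean square

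$$\mathbb E\big[\Psi_0(x)\Psi_0(\tilde x)\,a^\top R^\top P_O\tilde Ra\big].$$

By (14), at a cost of $O_\prec(p^{-1/2})$ we may replace the quadratic form by $\operatorname{Tr}(R^\top P_O\tilde R)/p$. This is $\prec1$ and independent of $\gamma$. Since $\|\nabla\Psi(x)\|/(1+\|x\|)\prec1$ uniformly, the coupling of Step 4 gives $\mathbb E_\gamma\Psi_0(x)\Psi_0(\tilde x)\prec p^{-1/4}$.

Thus (21) differs from $\mu P_\perp e_1$ by a vector of mean square $\prec p^{-1/4}$. Let $S=\mathbb E_\omega[P_\perp qq^\top P_\perp]$. Exchangeability and $P_\perp f=P_\perp q$ give

$$\mathbb E\|S-\mu P_\perp\|_F^2\prec p^{3/4}. \tag{22}$$

By exchangeability again, each row of $S-\mu P_\perp$ and of $P_\perp\mathbb E_\omega[qv^\top]$ has expected norm $\prec p^{-1/8}$. By (12) and Cauchy–Schwarz, these row norms are Lipschitz in $U$ with constant $\prec1$. Lemma 2.2 now gives

$$\max_i\|e_i^\top(S-\mu P_\perp)\|+\max_i\|e_i^\top P_\perp\mathbb E_\omega[qv^\top]\|\prec p^{-1/8}. \tag{23}$$

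**Step 6. The sizes of $q$ and $h$.** Let $\bar q$ be the Euclidean projection of $h$ onto $\mathcal B_0(s)$. Only $O(\varepsilon p)$ coordinates have $0<|\vartheta(\xi_i)|<1$ w.o.p., so $\|q-\varepsilon h-\bar q\|=o(\sqrt p)$.

Condition on $b$, for which $\|b\|^2/p=\alpha_r+o(1)$ w.o.p. By Proposition 3.2, every $b'$ within $c_0\sqrt p$ of $b$ equals $U^\top q'$ for some $q'\in\mathcal B_0(s)$ with $\|q'\|^2\le(\alpha_r+m_r)p$. The projection inequality $\langle h-\bar q,q'-\bar q\rangle\le0$ gives

$$\langle y,b'-b\rangle=\langle h,q'-q\rangle\le\langle\bar q,q'-\bar q\rangle+o(\sqrt p)\|y\|.$$

Taking $b'=b+c_0\sqrt p\,y/\|y\|$ shows that $\|y\|\le C\sqrt p$. Taking $b'=b$ then shows that $\|\bar q\|^2$, and hence $\|q\|^2$, is at most $(\alpha_r+m_r+o(1))p$. These bounds hold w.o.p., and by Step 2 also in expectation. Since $\mathbb E\operatorname{Tr}S=\mathbb E\|q\|^2-\mathbb E\|b\|^2$, (22) implies

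$$\mu\le m_r/(1-\delta)+o(1). \tag{24}$$

We also obtain $\mathbb Eh_1^2=\mathbb E\|y\|^2/p\le C$. By (15) and (17), both $\Xi$ and $\mathbb E\hat h^2$ are bounded.

On $\{|\xi_1|>t_\rho\}$, equation (16) says that $(1+\varepsilon\bar\beta^2\chi)\hat h$ is a function of $x$ minus $\bar\beta^2\chi\operatorname{sign}(\xi_1)$. The sign is independent of $x$, and $\varepsilon\chi\le1$. Hence $\mathbb E\hat h^2\ge c\chi^2$, so $\chi\le C$. Now (16) gives $|\hat h|\le C(1+\|x\|)$. By (17) and a union bound,

$$\|h\|_\infty\le C\log p\quad\text{w.o.p.} \tag{25}$$

**Step 7. Assembling the columns.** Carry out the construction for every sample, and let $Q$ have columns $q_j-\varepsilon h_j$. For group $r$, let $\Theta_r$ be the spectral projector of $S-\mu P_\perp$ onto the eigenvalues above $p^{-1/16}$. Its range is orthogonal to $U$. By (23),

$$\max_i\|\Theta_re_i\|\prec p^{-1/16},$$

and so $\|\Theta_rq_j\|_\infty\prec p^{-1/16}$.

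Let $F_0$ have columns $(P_\perp-\Theta_r)q_j$, where $r$ is the group of $j$. Given $U$, these columns are independent, with sub-Gaussian norm $\prec1$ and covariance $\preceq(\mu+p^{-1/16})P_\perp$. By (24) and Lemma 2.3, $\|F_0\|\le\tau_0\sqrt n$ w.o.p. The same bound holds for $F=F_0(I-\Pi)\in T^\perp$.

It remains to bound $F_0\Pi$ entrywise. The leave-one-out formula for least squares gives

$$(F_0\Pi)_{ij}=\Pi_{jj}(F_0)_{ij}+(1-\Pi_{jj})\,v_j^\top\Big(\frac1n\sum_{l\ne j}v_lv_l^\top\Big)^{-1}\Big(\frac1n\sum_{l\ne j}(F_0)_{il}v_l\Big).$$

W.o.p., $\Pi_{jj}\le Cp/n$ and the inverse has norm at most $2$. Given $U$, the last vector has a mean of norm $\prec p^{-1/16}$, by (23) and the bound on $\Theta_re_i$. Its fluctuation is $\prec\sqrt{p/n}$. The vector $v_j$ is independent of both sums. Hence $\|F_0\Pi\|_\infty\le p^{-c'}$ w.o.p.

Finally, the $j$th column of $Q-U\bar NV-F$ is

$$\varepsilon U\zeta_j-\varepsilon h_j+\Theta_rq_j+F_0\Pi e_j.$$

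By (25), all its entries are at most $C\varepsilon\log p=C/\log^2p$ w.o.p. ∎

### A.7 Proof of Theorem 1

*Part 1.* Apply Proposition 5 with $\bar N=\tau N$ and $\tau_0=\tau-2c_1$, for a small $c_1\in(0,c_0]$. Decreasing $c_1$ only weakens the bound on $\|F\|$, so this choice is possible. Given $\Delta$, put

$$F'=F+c_1\sqrt n\,\operatorname{polar}(\mathcal P_{T^\perp}\Delta)\in T^\perp.$$

Since $K_0$ is the identity on the range of $P_\perp$, Proposition 2 gives $\|K^{1/2}F'\|\le\tau\sqrt n$. So $\tau H+F'$ is a subgradient at $L$ of the penalty in (3). Also,

$$\|E_0-\Delta\|_1\ge\|E_0\|_1-\langle Q,\Delta\rangle+c_0\|\Delta_{\mathcal I}\|_1. \tag{26}$$

Moving from $L$ to $L+\Delta$ therefore increases the objective by at least

$$c_1\big(\|\Delta_{\mathcal I}\|_1+\sqrt n\|\mathcal P_{T^\perp}\Delta\|_*\big)-\|Q-\tau H-F\|_\infty\|\Delta\|_1\ \ge\ \Big(\frac{c_1}{\log p}-\frac C{\log^2p}\Big)\|\Delta\|_1,$$

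by Propositions 2, 4 and 5. Hence $L$ is the unique minimizer, and $X=Y^+L$.

This $X$ has the same row space as $L$. For independent subspaces, that row space is the direct sum of the row spaces of the groups, so $\Pi$ is block diagonal. Within a block, $\Pi_{ij}$ is a rational function of the Gaussian coefficients. It is not identically zero, because it is positive when samples $i$ and $j$ are equal and nonzero. It is therefore nonzero almost surely.

*Part 2.* We first reduce to compact $\mathcal T$. Condition (4) gives $U^\top Q=\tau U^\top H$, and $\|q_j\|\le\sqrt p$. If some $\kappa_r>0$, Proposition 2 then forces $\tau\le C$. If all $\kappa_r=0$ and $\mathcal T$ is unbounded, then $\Phi(0)=\infty$. In that case $\psi(\rho)>1-\delta$, and Theorem 2.1 applies. Its proof below does not use the present theorem.

Apply Proposition 3.1 to each sample, conditionally on $v_j$, with $e$ the direction of $Nv_j$. Place the models for all $p$ on one probability space. By Borel–Cantelli, almost surely the following hold:

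- the conclusions of Proposition 2 are valid for all large $p$;
- for each rational $\eta$, the conclusion of Proposition 3.1 is valid for all $j$ and all large $p$;
- $\|Nv_j\|^2/p\to\delta\kappa_r$ uniformly over group $r$.

Suppose that on this event (4) is solvable along a subsequence, with parameters $\tau_p\to\tau\in\mathcal T$. Then $\|U^\top q_j-\tau_pNv_j\|=o(\sqrt p)$ uniformly in $j$. Since $\mathcal F$ is compact, Proposition 3.1 gives

$$\liminf\frac{\|P_\perp Q\|_F^2}{np}\ge\sum_r\pi_r\Phi(\tau^2\delta\kappa_r).$$

On the other hand, $\|P_\perp H\|_F=o(\sqrt{np})$ and

$$\|F\|_F^2\le(p-d)\|F\|^2\le(1+o(1))(p-d)\tau_p^2n.$$

So the limit inferior is at most $\tau^2(1-\delta)$, which contradicts $\mathcal M(\tau)<0$. ∎

### A.8 Proof of Corollary 1

Put $\alpha=\tau^2\delta\kappa$ and $m_0=\tau^2(1-\delta)$. For $\tau>0$,

$$\frac{\alpha+\delta m_0}{\alpha+m_0}=1-\frac{(1-\delta)^2}{1-\delta+\kappa\delta}. \tag{27}$$

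For the stated $\tau$ we have $\alpha+m_0=M_*$. By Proposition 1, condition (7) then says that $J(M_*)>\alpha+\delta m_0$. Hence $\alpha<\alpha_*$ and $\Phi(\alpha)<m_0$, and Theorem 1.1 applies.

Conversely, suppose that $\mathcal M(\tau)\ge0$ for some $\tau\ge0$. Then $(\alpha,m)\in\mathcal F$ for some $m\le m_0$, which forces $\tau>0$. The ratio $(\alpha+\delta m)/(\alpha+m)$ is nonincreasing in $m$, so (27) is at most $1-\psi(\rho)$. Under the reverse of (7) we thus have $\mathcal M<0$ on $[0,\infty)$, and Theorem 1.2 applies. ∎

### A.9 Proof of Theorem 2

*Part 1.* Here $\mathcal F$ is empty. Let $b_j$ be the point of least norm in the convex set $U^\top\mathcal B(s_j)$. By Proposition 3.1, w.o.p.

$$\langle b_j,U^\top q\rangle\ge\|b_j\|^2\ge c'p\quad\text{for all }j\text{ and all }q\in\mathcal B(s_j).$$

Put $B=(b_1,\dots,b_n)$ and $\Delta=UB(I-\Pi)$. The vector $b_j$ is an odd function of $s_j$, and $\|b_j\|^2\le p$. Given $(U,V)$, the $b_j$ are therefore independent and centered, so

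$$\mathbb E\|B\Pi\|_F^2\le p\operatorname{Tr}\Pi=pd.$$

The right derivative of $\|E_0-t\Delta\|_1$ at $t=0$ is

$$\max_{Q\in\partial\|E_0\|_1}-\langle Q,\Delta\rangle\le-c'pn+\sqrt{pn}\,\|B\Pi\|_F.$$

This is negative w.h.p., since $n/p\to\infty$. The event does not involve the penalty.

Because $L(I-\Pi)=0$, the matrix $W_t=L+t\Delta$ satisfies

$$W_tW_t^\top=LL^\top+t^2\,UB(I-\Pi)B^\top U^\top.$$

Every admissible penalty thus changes by $O(t^2)$, and $L$ is not a local minimizer.

Now let $Y$ be any dictionary. If its range does not contain that of $U$, then $E=E_0$ is infeasible. Otherwise the penalty $\|Y^+W\|_*/\lambda$ is admissible, because $S\mapsto\operatorname{Tr}(Y^+USU^\top Y^{+\top})^{1/2}$ is finite and concave. In both cases (1) fails.

*Part 2.* We have $\|N^2\|\le\theta/\lambda_{\min}(\Gamma)$ and $C_r\preceq(n/n_r)\Gamma$. So (8) gives $\tau^2\delta\kappa_r<\alpha_*$ for all $r$. Then $\Phi(\tau^2\delta\kappa_r)<1=\tau^2(1-\delta)$ by Proposition 1, and Theorem 1.1 applies. ∎

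### A.10 Proof of Theorem 3

The negative statement follows from the path $W_t$ above, which has rank $d$.

For the positive statement, apply Proposition 5 with $\bar N=0$ and $\tau_0^2=1/(1-\delta)$. Together with (26) and Proposition 4, it shows that w.h.p., for all $\Delta$,

$$\|E_0-\Delta\|_1-\|E_0\|_1\ge\frac{c_0}{2\log p}\|\Delta\|_1-C\sqrt n\,\|\mathcal P_{T^\perp}\Delta\|_*.$$

Near $L$, the matrices of rank at most $d$ form a smooth manifold with tangent space $T$. On it, $\|\mathcal P_{T^\perp}\Delta\|_*=O(\|\Delta\|_1^2)$ as $\Delta\to0$. The right side is therefore positive for all small nonzero $\Delta$ with $\operatorname{rank}(L+\Delta)\le d$. ∎
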